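# Sharp Optimality Gaps of PnP Restoration from Short Exposures

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-play restoration for small angle neutron scattering (PR-SANS) estimates a long-exposure detector image from a time slice that is $\rho$ times shorter. Its convergence has been analyzed, but convergence does not determine its accuracy. We ask how much PR-SANS can lose against the best end-to-end estimator when its denoiser is ideal and its objective is minimized exactly. For images with $n$ pixels, we determine the worst-case ratio of this excess error to the minimum mean squared error (MMSE). For log-concave priors the ratio is at most $4(\rho-1)/27$ in every dimension, and $4/27$ is optimal. For arbitrary priors and fixed $\rho$, the worst ratio has order $\sqrt{n/\log n}$ when the MMSE is at least $\log(en)$ times the noise variance of one pixel. Without that restriction it has order $n/\log n$. Tuning the regularization parameter improves neither order.

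## 1 Introduction

Small angle neutron scattering (SANS) needs long exposures because neutron flux is low. Shoushtari et al. [1] proposed PR-SANS to restore one-hour detector images from five-minute slices. They proved convergence toward stationarity, up to an error caused by adapting the denoiser from limited data. In their experiments, PR-SANS outperformed the same network used end-to-end. With unlimited data and capacity, an end-to-end network would learn the conditional mean, so this advantage could not persist. It is natural to ask how far behind PR-SANS could then fall.

Plug-and-play (PnP) methods [2] use a denoiser as an image prior. PR-SANS has the fixed points of regularization by denoising [3]. With an MMSE denoiser, these are stationary points of a maximum a posteriori (MAP) objective for a Gaussian-smoothed prior [4, 5]. The theory of MMSE denoisers in PnP covers convergence [1, 6], computation of the unsmoothed MAP estimate [7], and recovery bounds for compactly supported priors [8].

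The closest work is that of Liang, Wen, and Lu [9], who describe which component of a separated mixture a denoiser-based method selects. The competition between peak height and mass that they study also drives two of our lower bounds. Pereyra [10] bounds the expected Bregman error of MAP estimation in log-concave models by the dimension. Chatterjee [11] shows that constrained least squares can be far from minimax. These results do not bound the error by a multiple of the MMSE of the given prior.

We give such bounds for PR-SANS, together with matching examples. To our knowledge, neither the dimension-free constant for log-concave priors nor the two rates for general priors were known. The results describe the error that remains after adaptation and optimization have both become perfect.

## 2 Problem Formulation

**Image restoration.** Let $X\in\mathbb R^n$ have prior $\mu$, and let $\rho>1$ be the acceleration factor. We model noise as white and Gaussian, in units where the short exposure has noise variance one. The long exposure $Z$ and its time slice $Y$ are then

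$$Z=X+\sigma W_1,\qquad Y=Z+\sqrt{1-\sigma^2}\,W_2,\qquad \sigma^2=1/\rho,$$

where $W_1,W_2$ are standard Gaussian vectors, independent of each other and of $X$. Thus $Y=X+W$ with $W\sim\mathcal N(0,I)$. We write

$$b(y)=\mathbb E[X\mid Y=y],\qquad \mathsf{mmse}=\mathbb E\|b(Y)-X\|^2 .$$

**PnP.** Let $\phi_t$ be the density of $\mathcal N(0,tI)$, let $p_t=\mu*\phi_t$, and let $\mathsf D_\sigma(z)=\mathbb E[X\mid Z=z]$. With this ideal denoiser, PR-SANS iterates

$$u^k=\mathsf{prox}_{\gamma g}\big(u^{k-1}-\gamma\tau(u^{k-1}-\mathsf D_\sigma(u^{k-1}))\big),\qquad g(u)=\tfrac12\|u-y\|^2 .$$

As shown in [1], this is the proximal gradient method for

$$f=g+h,\qquad h=-\tau\sigma^2\log p_{\sigma^2}. \tag{1}$$

Since $\nabla^2h\preceq\tau I$, the objective is nonincreasing along the iterates when $\gamma\le1/\tau$. We call $\tau=\rho-1$ the *matched* parameter. For this value, minimizing (1) is exactly MAP estimation of $Z$ from $Y$.

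**Optimality gap.** The experiments in [1] evaluate restorations against long exposures. The best estimator for that test is $\mathbb E[Z\mid Y]=\sigma^2Y+(1-\sigma^2)b(Y)$. For an estimator $\hat z(Y)$, we define the normalized excess test error

$$\mathsf{gap}(\hat z)=(1-\sigma^2)^{-2}\,\mathbb E\big\|\hat z-\mathbb E[Z\mid Y]\big\|^2 .$$

Writing $\hat z=\sigma^2Y+(1-\sigma^2)m(Y)$ gives

$$\mathsf{gap}(\hat z)=\mathbb E\|m(Y)-b(Y)\|^2=\mathbb E\|m(Y)-X\|^2-\mathsf{mmse}. \tag{2}$$

A stationary point of (1) satisfies $\hat z=(y+\tau\mathsf D_\sigma(\hat z))/(1+\tau)$. For matched $\tau$, this says that $m=\mathsf D_\sigma(\hat z)$. The gap is then also the excess error of the last denoiser output as an estimate of the clean image.

## 3 Theoretical Analysis

We state our assumptions and then give three bounds. Throughout, $\ell=\log(en)$, and $c,C,n_0$ denote positive constants that depend only on $\rho$.

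**Assumption 1.** *The prior has a finite second moment.*

It need not have a density or bounded support.

**Assumption 2.** *The denoiser is $\mathsf D_\sigma$, and the output $\hat z_\tau(y)$ is a measurable choice of global minimizer of (1).*

This removes the adaptation and optimization errors. For log-concave priors, $h$ is convex by Prékopa's theorem. PR-SANS with $\gamma\le1/\tau$ then converges to the unique minimizer from every initialization.

**Theorem 1.** *Under Assumptions 1–2, let $\mu$ be log-concave. Then*

$$\mathsf{gap}(\hat z_{\rho-1})\le\kappa(\rho)\,\mathsf{mmse},\qquad \kappa(\rho)=\max_{0\le\beta\le1}(1-\beta)(\rho\beta^2-1)\le\frac4{27}(\rho-1).$$

*The supremum of $\mathsf{gap}(\hat z_{\rho-1})/\mathsf{mmse}$ over all $n$ and all log-concave priors with $\mathsf{mmse}>0$ is $(4/27+o(1))\rho$ as $\rho\to\infty$.*

The acceleration in [1] is $\rho=12$, and $\kappa(12)<1.47$. In our model, the last denoiser output is then within 4 dB of the MMSE for every log-concave prior and every detector size.

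**Theorem 2.** *Under Assumptions 1–2, let $\ell\le v\le n$.*

*(a) If $\mathsf{mmse}\le v$, then*

$$\mathsf{gap}(\hat z_{\rho-1})\le C\min\big\{n,\ v\sqrt{n/\ell}\big\}.$$

*The same bound holds for every PR-SANS iterate with $\tau=\rho-1$ and $\gamma\le1/\tau$, if $u^0=\sigma^2Y+(1-\sigma^2)F(Y)$ for an estimator with $\mathbb E\|F(Y)-X\|^2\le v$.*

*(b) For $n\ge n_0$, some prior with $\mathsf{mmse}\le v$ satisfies*

$$\mathsf{gap}(\hat z_\tau)\ge c\min\big\{n,\ v\sqrt{n/\ell}\big\}$$

*for every $\tau>0$, even if $\tau$ is chosen as a function of $Y$.*

At $v=\sqrt{n\ell}$, the Bayes estimator removes all but a vanishing fraction of the noise. The excess error of PR-SANS is nevertheless a constant fraction of the raw noise energy. Part (a) also covers the refinement of an end-to-end estimate, with no need to reach a global minimum.

**Theorem 3.** *Under Assumptions 1–2, every prior satisfies*

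$$\mathsf{gap}(\hat z_{\rho-1})\le C\,\frac n\ell\,\mathsf{mmse}.$$

*For $n\ge n_0$, some prior with $\mathsf{mmse}>0$ satisfies $\mathsf{gap}(\hat z_\tau)\ge c\,(n/\ell)\,\mathsf{mmse}$ for every fixed $\tau>0$.*

This upper bound has no additive term, so it applies however small the MMSE is.

## 4 Worst-Case Priors

This section defines the priors that attain the lower bounds. They are analyzed in the Appendix.

### 4.1 A cone

Write $n=k+1$ and $x=(x_0,x')\in\mathbb R\times\mathbb R^k$. For $0<\eta\le1$, take

$$\mu(dx)\propto e^{-\lambda x_0}\mathbf 1_{\mathcal K}(x)\,dx,\qquad \lambda=\sqrt{k/3},\qquad \mathcal K=\Big\{\|x'\|\le(1+\eta)\tfrac{\sqrt3}{2}\sigma x_0\Big\}. \tag{3}$$

The prior concentrates near $x_0=3\lambda$. For large $\rho$, PR-SANS moves along the axis to about $2\lambda$, where the cone is just wide enough to contain the denoiser's training noise.

### 4.2 Sharp and blurred templates

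Let $\epsilon=\sqrt{\ell/n}$, $s=64\epsilon/(\rho-1)$, and $R_j^2=n(1+s+j\epsilon)$. As in random coding without a power constraint [12], draw centers $c_1,\dots,c_{2M}$ independently and uniformly from $\Omega=[-n^3,n^3]^n$, where $M=\lceil\operatorname{vol}\Omega/\operatorname{vol}B(0,R_6)\rceil$. Set

$$\nu=\frac1{2M}\Big(\sum_{i\le M}\mathcal N(c_i,sI)+\sum_{i>M}\delta_{c_i}\Big). \tag{4}$$

The nearest center is almost always the correct one. However, the slight blur lowers the correct peak of the posterior of $Z$ below that of a distant sharp template.

### 4.3 One spike and one Gaussian

Let $\theta$ be a unit vector, $a=\frac14\log\frac{1+\rho}2$, and $r=an/(8\sqrt\ell)$. Set

$$\mu=\alpha\,\mathcal N(0,I)+(1-\alpha)\delta_{r\theta},\qquad \log\frac{1-\alpha}{\alpha}=\frac{r^2}2+\frac n2(1-\log2)-an. \tag{5}$$

The Bayes estimator recognizes the rare Gaussian images, whereas matched PR-SANS assigns them to the spike.

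## 5 Conclusion

An ideal denoiser makes PR-SANS competitive with the Bayes estimator, uniformly in dimension, for every log-concave prior. For general priors, the worst relative loss has order $\sqrt{n/\log n}$ when $\mathsf{mmse}\ge\ell$, and order $n/\log n$ overall. These are worst-case statements for white Gaussian noise, and they do not predict performance on a particular SANS dataset. We have not determined the dependence on $\rho$ in Theorems 2–3, or the exact constant in Theorem 1 at finite $\rho$.

## 6 Appendix

### 6.1 Preliminaries

Write $\phi=\phi_1$ and $p=p_1$. Let $\pi_y$ be the law of $X$ given $Y=y$, and let $V(y)=\operatorname{tr}\operatorname{Cov}(\pi_y)$, so that $\mathbb EV(Y)=\mathsf{mmse}$.

**Matched objective.** For $\tau=\rho-1$ and $u=\sigma^2y+(1-\sigma^2)m$, we have

$$\frac{\|u-y\|^2}{\tau\sigma^2}+\frac{\|u-x\|^2}{\sigma^2}=\|y-x\|^2+\tau\|m-x\|^2 .$$

Hence, up to a term depending only on $y$, $f(u)/(\tau\sigma^2)$ equals

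$$U(y,m)=-\log\int e^{-\tau\|x-m\|^2/2}\,\pi_y(dx).$$

The same Gaussian kernel defines the proximal matching loss of [13]. Let $\hat m(y)$ be the minimizer corresponding to $\hat z_{\rho-1}(y)$. Put $U(y)=U(y,\hat m(y))$ and $d(y)=\|\hat m(y)-b(y)\|$. By (2), the gap is $\mathbb Ed(Y)^2$.

By stationarity, the probability measure $q_y(dx)=e^{U(y)-\tau\|x-\hat m\|^2/2}\pi_y(dx)$ has mean $\hat m$. Jensen's inequality and $q_y\le e^U\pi_y$ give

$$0\le U\le\tau V/2,\qquad d^2\le e^UV. \tag{6}$$

**Mixtures.** For any $\tau>0$, put $t=(1+\tau)\sigma^2$. Minimizing $f$ means maximizing $p_{\sigma^2}(u)e^{-\|u-y\|^2/(2\tau\sigma^2)}$. A component $\mathcal N(x_*,sI)$ of weight $w$, with $0\le s\le1$, contributes a Gaussian bump of variance at most 2. Its center and height are

$$x_*+\frac{\sigma^2+s}{t+s}(y-x_*),\qquad \frac{w}{(2\pi(\sigma^2+s))^{n/2}}\exp\Big(-\frac{\|y-x_*\|^2}{2(t+s)}\Big). \tag{7}$$

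Call a bump *dominant* if it contributes at least half of the sum at the chosen global maximizer. The maximizer is then within distance 2 of its center, and its height is at least half that of every other bump.

**Cited results.** We use the following four facts.

1. *Contraction* [14, 15]. The Brenier map from $e^{-P_1}$ to $e^{-P_2}$ is Lipschitz if $P_1,P_2$ are smooth, $\nabla^2P_1\preceq\Lambda_1I$, and $\nabla^2P_2\succeq\Lambda_2I$, with $\Lambda_1,\Lambda_2>0$.
2. *Stein kernel* [16, Corollary 2.4]. A centered law $e^{-P}$ with $\nabla^2P\succeq\rho I$ admits a symmetric matrix field $0\preceq S\preceq I/\rho$ with $\mathbb E\langle X,F(X)\rangle=\mathbb E\operatorname{tr}(S\nabla F)$. By mollification, this holds for Lipschitz $F$.
3. *I-MMSE* [17]. The derivative of $I(X;\sqrt\omega X+W)$ in $\omega$ is half the MMSE of that channel. This MMSE is nonincreasing in $\omega$.
4. *Chi-square tails* [18]. Each of the events $\|W\|^2\ge n+2\sqrt{nu}+2u$ and $\|W\|^2\le n-2\sqrt{nu}$ has probability at most $e^{-u}$.

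### 6.2 Proof of Theorem 1

**Upper bound.** We prove $d(y)^2\le\kappa(\rho)V(y)$ for every $y$. We use convexity along optimal transport, as in [19], and control the remainder with a Stein kernel.

First suppose that the prior has a smooth convex potential with bounded Hessian. Fix $y$ and translate so that $\hat m=0$. For a convex $\varphi$,

$$\pi_y\propto e^{-\varphi-\|x\|^2/2},\qquad q_y\propto e^{-\varphi-\rho\|x\|^2/2},$$

and $q_y$ is centered. By Fact 1, the Brenier map $T$ from $q_y$ to $\pi_y$ is bi-Lipschitz. Let $X_q\sim q_y$, $X_\pi=T(X_q)$, and $A=\nabla T(X_q)\succ0$. Integration by parts gives

$$\mathbb E\langle\nabla\varphi(X_\pi)+X_\pi,X_\pi-X_q\rangle=\mathbb E\operatorname{tr}(I-A^{-1}),$$

$$\mathbb E\langle\nabla\varphi(X_q)+\rho X_q,X_\pi-X_q\rangle=\mathbb E\operatorname{tr}(A-I).$$

Put $V_q=\mathbb E\|X_q\|^2$ and $J=\mathbb E\langle X_q,X_\pi\rangle$. Subtracting and using the monotonicity of $\nabla\varphi$ yields

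$$d^2+V-(1+\rho)J+\rho V_q\le-\mathbb E\operatorname{tr}(A+A^{-1}-2I). \tag{8}$$

Let $S$ be the Stein kernel of $q_y$ from Fact 2. Then $\mathbb E\operatorname{tr}S=V_q>0$ and $\mathbb E\operatorname{tr}(SA)=J>0$. Set $\beta=V_q/J$. Since $A+A^{-1}-2I\succeq0$ and $A^{-1}\succeq2\beta I-\beta^2A$,

$$\mathbb E\operatorname{tr}(A+A^{-1}-2I)\ge\rho\,\mathbb E\operatorname{tr}\big(S(A+A^{-1}-2I)\big)\ge\rho J(1-\beta)^2 .$$

Thus (8) gives $d^2+V\le J[1+\rho\beta(1-\beta)]$, and in particular the bracket is positive. Cauchy–Schwarz gives $J^2\le V_qV$, that is, $J\le\beta V$. Therefore

$$d^2\le(1-\beta)(\rho\beta^2-1)V .$$

The right side is negative for $\beta>1$, so $\beta\le1$ and the claim follows. Also $\kappa(\rho)\le(\rho-1)\max_{[0,1]}\beta^2(1-\beta)=4(\rho-1)/27$.

For a general log-concave prior, apply this to $\mu*\phi_t$ and let $t\downarrow0$. The posteriors converge weakly and in their first two moments. The functions $e^{-U(y,\cdot)}$ converge uniformly to a function that vanishes at infinity and has a unique maximizer. Hence $\hat m$ converges as well.

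**Lower bound.** Take the prior (3) with $\sigma\le1/2$, and let $k\to\infty$. In this part, $C$ is an absolute constant. The coordinate $X_0$ is Gamma distributed with shape $k+1$ and rate $\lambda$. It has mean $3\lambda+o(1)$ and bounded variance, so

$$\mathsf{mmse}\le\operatorname{tr}\operatorname{Cov}X\le\big(\tfrac94(1+\eta)^2\sigma^2+o(1)\big)k .$$

Put $\zeta=u-(\lambda\sigma^2,0)$ and $\tilde y=y-(\lambda,0)$. Completing the square shows that the matched problem is to minimize

$$\frac{\|\zeta-\tilde y\|^2}{2(1-\sigma^2)}-\log\mathbb P(\zeta+\sigma W\in\mathcal K).$$

With probability tending to one, $\tilde y_0=(2+o(1))\lambda$ and $\|y'\|\le2\sqrt k$. The second term is then $o(1)$ at $\zeta=(\tilde y_0,0)$. By a separating half-space, it is at least $\operatorname{dist}(\zeta,\mathcal K)^2/(2\sigma^2)$ everywhere. The minimizer therefore satisfies

$$\|\zeta-\tilde y\|^2\le\|y'\|^2+o(1),\qquad \operatorname{dist}(\zeta,\mathcal K)\le C\sigma\sqrt k .$$

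It follows that $\|\zeta\|\le C\sqrt k$, and then that $\|\zeta'\|\le C\sigma\sqrt k$. Hence

$$(\zeta_0-\tilde y_0)^2\le2\|y'\|\|\zeta'\|+o(1)\le C\sigma k.$$

Since $\hat m_0-y_0=-\lambda+(\zeta_0-\tilde y_0)/(1-\sigma^2)$, we obtain $\mathbb E\|\hat m-X\|^2\ge(1-C\sqrt\sigma-o(1))k/3$. Letting $k\to\infty$ and then $\eta\downarrow0$, the supremum in Theorem 1 is at least $\frac4{27}\rho(1-C\rho^{-1/4})-1$. ∎

### 6.3 Proof of Theorem 2

**Upper bound.** Let $m(Y)$ correspond, as in (2), to either estimator in part (a). Then $\mathbb EU(Y,m)\le\tau v/2$. For the minimizer, this follows from (6). For the iterates, it follows from $U(Y,m)\le U(Y,F(Y))$ and Jensen's inequality.

For $0<\varepsilon\le1$ and $\lambda=1+\varepsilon$, define

$$L=\log\int\exp\Big(\frac{\varepsilon}{2\lambda}\|x-X\|^2\Big)\pi_Y(dx). \tag{9}$$

Every $x$ satisfies

$$\frac\varepsilon\lambda\|x-X\|^2\ge\frac{\|m-X\|^2}{\lambda/\varepsilon+1/\tau}-\tau\|x-m\|^2 .$$

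Inserting this into (9) gives $\|m-X\|^2\le2(\lambda/\varepsilon+1/\tau)(L+U(Y,m))$. Let $\mathsf{mmse}_\lambda$ denote the MMSE of $X$ given $X+\lambda W$. Lemma 1 below yields

$$\mathbb E\|m-X\|^2\le C\big(v/\varepsilon+n\varepsilon+\mathsf{mmse}_\lambda\big).$$

For $\varepsilon=1$, this is at most $Cn$, because $\mathsf{mmse}_2\le4n$. For $\varepsilon=\frac1{50}\sqrt{\ell/n}$, it is at most $Cv\sqrt{n/\ell}$, by Lemma 2 and $v\ge\max\{\ell,\mathsf{mmse}\}$.

**Lower bound.** We first study the prior $\nu$ in (4), with the random centers included in all probabilities. Let $c_*$ be the center that generates $X$, and let $N=Y-c_*$. The other centers are independent of $(c_*,N)$.

*Step 1: the MMSE is small.* By Fact 4, $\mathbb P(\|N\|>R_5)\le e^{-4\ell}$ for large $n$. Another center lies within $R_5$ of $Y$ with probability at most $4(R_5/R_6)^n\le4e^{-n\epsilon/3}$. The center $\hat c$ nearest to $Y$ always satisfies $\|\hat c-c_*\|\le2\|N\|$. Cauchy–Schwarz therefore gives $\mathbb E\|\hat c-c_*\|^2=o(1)$, and so $\mathbb E\|\hat c-X\|^2\le2ns$.

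*Step 2: a likely event.* Condition on $X$ coming from a Gaussian component. Let $\mathcal B=B(c_*+\sigma^2N,\eta\sqrt n)$ for a small $\eta=\eta(\rho)>0$. With probability $1-o(1)$, the following hold:

- (i) $\big|\|N\|^2-n(1+s)\big|\le n\epsilon$.
- (ii) Some atom lies within $R_7$ of $Y$.
- (iii) Throughout $\mathcal B$, the other components of $p_{\sigma^2}$ sum to at most half of the generating component.

Statement (i) follows from Fact 4. For (ii), the ball $B(Y,R_7)$ lies in $\Omega$ with probability $1-o(1)$. It then misses all $M$ atoms with probability at most $\exp(-(R_7/R_6)^n)=o(1)$.

For (iii), omit the common weight $1/(2M)$. Under (i), the generating component on $\mathcal B$ is at least

$$(2\pi\sigma^2)^{-n/2}\exp\big(-n\sigma^2/2-C\eta n-o(n)\big).$$

If $\bar u$ is the center of $\mathcal B$ and $u\in\mathcal B$, then $\|u-c_j\|^2\ge(1-\eta)\|\bar u-c_j\|^2-\eta n$. Integrating over the other centers bounds the expected supremum of their sum by

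$$\frac{2M}{\operatorname{vol}\Omega}e^{C\eta n}=(2\pi e)^{-n/2}e^{C\eta n+o(n)} .$$

The ratio of these bounds is $(\sigma^2e^{\sigma^2-1})^{n/2}e^{C\eta n+o(n)}$, which tends to zero for small $\eta$. Markov's inequality proves (iii).

*Step 3: under (i)–(iii), no minimizer for any $\tau$ lies in $\mathcal B$.* Otherwise, the generating bump is dominant, so its center is within $\eta\sqrt n+2$ of $\bar u$. Since $\big|\frac{\sigma^2+s}{t+s}-\frac{\sigma^2}t\big|\le\rho s$, formula (7) gives $|1/t-1|\le2\rho\eta$ for large $n$. Choose $\eta$ small enough that this implies $t^{-2}\le\min\{4,(1+\rho)/2\}$.

By (7), the log of the ratio of the height of the atom in (ii) to that of the generating bump is at least

$$\frac n2\log(1+\rho s)-\frac{R_7^2}{2t}+\frac{\|N\|^2}{2(t+s)}
\ge\frac n2\Big(\rho s-\frac s{t^2}-\frac{8\epsilon}t-C\epsilon^2\Big)\ge7n\epsilon .$$

This exceeds $\log2$, which contradicts dominance.

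*Step 4: fixing the prior.* By Markov's inequality, we can fix the centers so that $\mathbb E\|\hat c-X\|^2\le4ns$ and the event in Step 2 has unconditional probability at least $1/4$. Let

$$\mu=\alpha\nu+(1-\alpha)\delta_{c_0},\qquad\alpha=\min\{1,v/(5ns)\},$$

with $\|c_0\|$ large. As $\|c_0\|\to\infty$, confusions involving $c_0$ contribute vanishing error to the nearest-center rule. Thus we may assume $\mathsf{mmse}\le5\alpha ns\le v$. Under (i), $\mathcal B$ lies in a fixed bounded set. The new atom then contributes less than half of the generating component on $\mathcal B$, so Step 3 still applies.

Conditionally on $X$ being drawn from $\nu$, we have $\mathbb E\|b(Y)-c_*\|^2\le11ns=o(n)$. Also, $\mathbb E[Z\mid Y]-\bar u=(1-\sigma^2)(b(Y)-c_*)$. Hence, with probability at least $\alpha/5$, every minimizer for every $\tau$ is at least $\eta\sqrt n/2$ away from $\mathbb E[Z\mid Y]$. The gap is therefore at least $c\alpha n$, which proves (b). ∎

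**Lemma 1.** *The variable in (9) satisfies $\mathbb EL\le n\varepsilon^2/4+\varepsilon\,\mathsf{mmse}_\lambda$.*

*Proof.* Let $\tilde Y=X+\lambda W$, with the same $W$ as in $Y$. Expanding the squares gives

$$\frac{\phi_\lambda(\tilde Y-x)}{\phi(Y-x)}=\lambda^{-n/2}\exp\Big(-\frac\varepsilon2\|W\|^2+\frac\varepsilon{2\lambda}\|x-X\|^2\Big).$$

The kernel has variance $\lambda$, rather than $\lambda^2$, so that the cross terms cancel. Therefore

$$L=\log p_\lambda(\tilde Y)-\log p(Y)+\frac n2\log\lambda+\frac\varepsilon2\|W\|^2 .$$

Let $H$ denote differential entropy. Gibbs' inequality gives $\mathbb E\log p_\lambda(\tilde Y)\le-H(\tilde Y)$. By Fact 3,

$$H(Y)-H(\tilde Y)+n\log\lambda=I(X;Y)-I(X;\tilde Y)\le\tfrac12(1-\lambda^{-2})\,\mathsf{mmse}_\lambda\le\varepsilon\,\mathsf{mmse}_\lambda .$$

The result follows from $\varepsilon-\log(1+\varepsilon)\le\varepsilon^2/2$. ∎

**Lemma 2.** *For $\varepsilon=\frac1{50}\sqrt{\ell/n}$, we have $\mathsf{mmse}_\lambda\le e^{\ell/4}\mathsf{mmse}+C$.*

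*Proof.* Estimate $X$ by projecting $b(\tilde Y)$ onto $B(\tilde Y,3\sqrt n)$. On the event $\|W\|^2\le n+7\sqrt{n\ell}$, this ball contains $X$, so projection does not increase the error. On the same event,

$$\log\frac{\phi_{\lambda^2}(\lambda W)}{\phi(\lambda W)}=\frac{\lambda^2-1}2\|W\|^2-n\log\lambda\le n\varepsilon^2+8\varepsilon\sqrt{n\ell}\le\frac\ell4 .$$

Changing measure bounds the contribution of this event by $e^{\ell/4}\mathsf{mmse}$. Its complement has probability at most $e^{-2\ell}$, and the error is always at most $3\sqrt n+\lambda\|W\|$. Cauchy–Schwarz bounds the remaining contribution by $Cne^{-\ell}\le C$. ∎

### 6.4 Proof of Theorem 3

**Upper bound.** The main point is that, for a fixed clean image, large errors of a given size all correlate with one axis, apart from a negligible set. A small shift of the noise along that axis then makes the Bayes estimator err too.

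Let $K=K(\rho)$ be large. The constants in Steps 1–2 do not depend on $K$.

First consider $d<K^2\sqrt n$. If $V\le\ell/\tau$, then (6) gives $d^2\le e^{\ell/2}V$. Otherwise, $d^2\le K^4\tau(n/\ell)V$. Both bounds suffice, since $e^{\ell/2}\le Cn/\ell$.

For larger errors, use the scales

$$r=2^jK^2\sqrt n\quad(j\ge0),\qquad R=R(r)=\max\{K\sqrt n,\ r^{1/4}\}\le r/K .$$

Define $Q=((pV)*\phi)/p$, so that $\mathbb EQ(Y)=\mathsf{mmse}$, and put

$$A_r=\{y:\ r\le d<2r,\ \ d^2>48e^{\tau/2}V,\ \ Q<r^3\}.$$

Markov's inequality gives $\sum_rr^2\,\mathbb P(Q(Y)\ge r^3)\le2\,\mathsf{mmse}$. It therefore suffices to bound $\sum_rr^2\,\mathbb P(Y\in A_r)$.

*Step 1: every $y\in A_r$ satisfies $\pi_y(B(y,R))\ge1/2$.* By (6), $e^U>48e^{\tau/2}$. By the minimality of $U$, every unit ball has posterior mass at most $e^{\tau/2-U}\le1/48$.

Suppose the claim fails, and draw three independent posterior samples. With probability at least $1/8-3/48=1/16$, they all lie outside $B(y,R)$ and have mutual distances at least one. Among any three nonzero vectors, two make an angle of at most $2\pi/3$. Hence the $R$-pairs defined in Lemma 4 have probability at least $1/48$. That lemma gives $Q(y)\ge e^{R^2/32}/384\ge R^{12}\ge r^3$, a contradiction.

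The claim implies $U\le\tau R^2/2+\log2$ and $\|b-y\|\le R+\sqrt{2V}\le R+d/4$. Thus, for $y\in A_r$ and $x\in B(y,R)$,

$$U(y)\le CR^2,\qquad r/2\le\|\hat m(y)-x\|\le3r. \tag{10}$$

Let $B_y$ be the ball centered at $\hat m(y)$ with radius $\sqrt{2(U(y)+1)/\tau}\le CR$. The definition of $U$ gives

$$\pi_y(B_y)\ge e^{-U}-e^{-U-1}\ge e^{-CR^2}. \tag{11}$$

*Step 2: one axis for each scale.* Fix $x$ and let $S_r=A_r\cap B(x,R)$. We claim that some unit vector $\theta_r$ satisfies

$$|\langle\theta_r,\hat m(y)-x\rangle|\ge r/8\qquad\text{for all }y\in S_r. \tag{12}$$

We may assume that $S_r$ is nonempty. Choose $y_0\in S_r$ with $p(y_0)\ge\frac12\sup_{S_r}p$, and let $\theta_r$ be the direction of $\hat m(y_0)-x$. For $y\in S_r$,

$$\frac{d\pi_y}{d\pi_{y_0}}(x')=\frac{p(y_0)}{p(y)}\,\frac{\phi(y-x')}{\phi(y_0-x')}\ge e^{-CrR}\qquad(x'\in B_{y_0}).$$

Together with (11), this gives $\pi_y(B_y)\,\pi_y(B_{y_0})\ge e^{-CrR}$.

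If (12) fails at $y$, then by (10) the cosine between $\hat m(y)-x$ and $\hat m(y_0)-x$ has absolute value less than $1/4$. For $(x_1,x_2)\in B_y\times B_{y_0}$, the vectors $x_1-y$ and $x_2-y$ differ from these two vectors by at most $Cr/K$. For large $K$, they have norm at least $r/4$ and cosine in $[-1/2,1/2]$. Every such pair is therefore an $(r/4)$-pair. Lemma 4 gives

$$Q(y)\ge\tfrac18\exp(r^2/512-Cr^2/K)\ge r^3,$$

a contradiction. We now fix $K$.

*Step 3: shifting the noise.* Write $\mathbb P_x,\mathbb E_x$ for probability and expectation given $X=x$. Define

$$\xi_r=\langle\theta_r,W\rangle,\qquad\Delta(\xi)=\frac{\ell}{4(\sqrt\ell+|\xi|)},\qquad T_\pm(w)=w\pm\Delta(\langle\theta_r,w\rangle)\theta_r .$$

The function $\Delta$ is $1/4$-Lipschitz and satisfies $\Delta|\xi|+\Delta^2/2\le\ell/2$. The maps $T_\pm$ are thus bi-Lipschitz with Jacobian at least $3/4$, and $\phi(w)\le e^{\ell/2}\phi(T_\pm w)$. Consequently, the law of $T_\pm W$ is at most $\frac43e^{\ell/2}$ times that of $W$.

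Split $\{Y\in S_r\}$ into the event $E_r$ on which $U(Y)\le r\Delta(\xi_r)/16$ and the remaining event $E_r'$. On $E_r$, (12) and Lemma 3(a) give $\|b(x+T_\pm W)-x\|\ge r/16$ for one of the signs. Hence

$$\sum_rr^2\,\mathbb P_x(E_r)\le Ce^{\ell/2}\sum_rr^2\,\mathbb P_x\big(\|b(Y)-x\|\ge r/16\big)\le C\sqrt n\;\mathbb E_x\|b(Y)-x\|^2. \tag{13}$$

On $E_r'$, we have

$$r<64\,U\,(\sqrt\ell+|\xi_r|)/\ell\le CR^3 .$$

If $R=r^{1/4}$, this forces $R\le C$. In either case, $R\le C\sqrt n$. Thus $U\le Cn$ and $r\le Cn^{3/2}$, so only $C\ell$ scales contribute. The events $E_r'$ are disjoint, and (6) and Lemma 3(b) give

$$\sum_rr^2\,\mathbb P_x(E_r')\le\frac{Cn}{\ell^2}\Big(\ell\,\mathbb E_xU+\sum_{r\le Cn^{3/2}}\mathbb E_x[U\xi_r^2]\Big)\le\frac{Cn}\ell\,\mathbb E_xV. \tag{14}$$

Adding (13) and (14) bounds $\sum_rr^2\,\mathbb P_x(Y\in A_r,\|W\|\le R)$. Neither side of this bound involves the chosen axes, so we may integrate it over $x$. By Step 1, $\mathbb P(Y\in A_r)\le2\,\mathbb P(Y\in A_r,\|W\|\le R)$, which completes the upper bound.

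**Lower bound.** Take the prior (5), and let $\mathbb P_G,\mathbb E_G$ refer to its Gaussian component, under which $Y\sim\mathcal N(0,2I)$. The posterior log-odds of the spike are

$$\Gamma(y)=r\langle\theta,y\rangle-\tfrac14(\|y\|^2-2n)-an .$$

The Gaussian tail bound and Fact 4 give $\mathbb P_G(\Gamma>-an/4)\le e^{-4\ell}+e^{-cn}$. Consider the estimator that returns $r\theta$ when $\Gamma>0$ and zero otherwise. Changing measure for the spike component gives

$$\mathsf{mmse}\le\alpha\Big(2n+2r^2\,\mathbb P_G(\Gamma>0)+r^2\,\mathbb E_G[e^\Gamma;\Gamma\le0]\Big)\le C\alpha n .$$

Since $r^2/n=a^2n/(64\ell)$, it suffices to show that the gap is at least $c\alpha r^2$. Recall that $t=(1+\tau)\sigma^2$.

*Case $|t-1|\le n^{-2}$.* With $\mathbb P_G$-probability $1-o(1)$, we have $\|Y\|\le2\sqrt n$ and $|\Gamma(Y)+an|\le an/2$. The spike then has exponentially small posterior weight, so $\|\mathbb E[Z\mid Y]\|\le C\sqrt n$. By (7), however, the log of the ratio of its height to that of the Gaussian bump is

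$$\Gamma(Y)+2an+O(1)\ge an/2-O(1).$$

One of the two bumps is dominant, and it must be the spike. Thus $\|\hat z_\tau\|\ge cr$, which proves the claim in this case.

*Case $|t-1|>n^{-2}$.* For large $n$, we have $\alpha\le e^{-r^2/4}$. On $B(r\theta,3\sqrt n)$, the posterior weight of the Gaussian component is at most $\alpha e^{Cn}$ at either noise level. Hence both $b$ and $\mathsf D_\sigma$ equal $r\theta+O(e^{-cr^2})$ there.

With probability $1-o(1)$, we have $X=r\theta$ and $\sqrt n/2\le\|W\|\le2\sqrt n$. On this event, $\mathbb E[Z\mid Y]=r\theta+\sigma^2W+O(e^{-cr^2})$. If $\hat z_\tau$ were within $n^{-3}$ of this point, stationarity would give

$$\hat z_\tau=r\theta+\sigma^2W/t+O(e^{-cr^2}).$$

This is impossible, because $|1/t-1|\ge n^{-2}/2$. The gap is therefore at least $cn^{-6}\ge\alpha r^2$. ∎

**Lemma 3.** *For the matched parameter, the following hold.*

*(a) For all $y,w\in\mathbb R^n$, we have $\langle w,\hat m(y)-b(y+w)\rangle\le U(y)$.*

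*(b) For all $x$ and unit $\theta$, we have $\mathbb E_x[U(Y)\langle\theta,W\rangle^2]\le(1+\tau/2)\,\mathbb E_xV(Y)$.*

*Proof.* Write $U=\Phi-\Psi$, where

$$\Phi(y)=\log\int e^{\langle y,x\rangle-\|x\|^2/2}\mu(dx),\qquad\Psi(y)=\max_m\log\int e^{\langle y,x\rangle-\|x\|^2/2-\tau\|x-m\|^2/2}\mu(dx).$$

Both functions are convex and grow at most quadratically. We have $\nabla\Phi=b$ and $\nabla^2\Phi=\operatorname{Cov}(\pi_y)$. Jensen's inequality under $q_y$ shows that $\hat m(y)\in\partial\Psi(y)$. Part (a) follows from

$$\langle w,\hat m(y)\rangle\le\Psi(y+w)-\Psi(y)\le\Phi(y+w)-\Phi(y)+U(y)\le\langle w,b(y+w)\rangle+U(y).$$

For $F\in\{\Phi,\Psi\}$, the quantity $\mathbb E_x[F(Y)(\langle\theta,W\rangle^2-1)]$ is the second derivative at zero of $u\mapsto\mathbb EF(x+u\theta+W)$. It is nonnegative for $\Psi$ and at most $\mathbb E_xV$ for $\Phi$. Subtracting and using (6) proves (b). ∎

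**Lemma 4.** *Call $(x_1,x_2)$ an $R$-pair at $y$ if $\|x_i-y\|\ge R$ for $i=1,2$, $\|x_1-x_2\|\ge1$, and the angle between $x_1-y$ and $x_2-y$ is at most $2\pi/3$. For $R\ge150\sqrt n$,*

$$Q(y)\ge\tfrac18e^{R^2/32}\,(\pi_y\otimes\pi_y)\{R\text{-pairs at }y\}.$$

*Proof.* Put $L_w(x)=\exp(\langle w,x-y\rangle-\|w\|^2/2)$. Symmetrization gives

$$\frac{p(y+w)V(y+w)}{p(y)}=\int\|x-b(y+w)\|^2L_w(x)\,\pi_y(dx)\ge\frac14\iint\|x_1-x_2\|^2\min_iL_w(x_i)\,\pi_y(dx_1)\,\pi_y(dx_2).$$

Integrating the left side against $\phi(w)$ gives $Q(y)$.

For an $R$-pair, the unit bisector $\theta$ satisfies $\langle\theta,x_i-y\rangle\ge\|x_i-y\|/2$. The ball $B(R\theta/4,\sqrt{2n})$ has Gaussian measure at least $\frac12e^{-R^2/32}$, by symmetry and $\mathbb P(\|W\|^2\le2n)\ge1/2$. Since $\sqrt{2n}\le R/100$, every $w$ in this ball satisfies

$$\log L_w(x_i)\ge\Big(\frac18-\frac1{100}-\frac{0.26^2}2\Big)R^2\ge\frac{R^2}{16}.$$

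Thus $\int\min_iL_w(x_i)\,\phi(w)\,dw\ge\frac12e^{R^2/32}$, and Fubini's theorem finishes the proof. ∎
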